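# Metric Markov Decision Processes with an Unknown Discount Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a single stationary policy can serve every discount factor and every start state of a metric Markov Decision Process (MDP). The model is deterministic and fully connected: at each step the agent moves to any other state and pays the distance. We construct planar instances with $n$ states on which every stationary policy, even a randomized one, loses a factor $\Omega(\log n)$. We prove a matching $O(\log n)$ bound in Euclidean spaces, with a constant independent of the dimension. If distances differ by a factor of at most $\Delta$ and the horizon $1/(1-\gamma)$ is at most $T$, the worst-case loss in dimension two or more is $\Theta(\log\min\{n,\log\Delta,\log T\})$.

On the line, a randomized stationary policy loses only a constant factor. A randomized policy with one bit of memory loses only a constant factor in every finite metric space.

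## 1 Introduction

An infinite-horizon Markov Decision Process comes with a discount factor $\gamma$, which says how far ahead the agent should look. The costs and transitions describe the environment, whereas $\gamma$ is often a guess at how long the task will last. One would like a solution to depend on this guess as little as possible.

The paper *Solving Markov Decision Processes in Metric spaces* [1] considers MDPs whose states are points and whose costs are distances. Its main case is deterministic, fully connected and planar. It proposes a scheme for finding a stationary policy that is within a factor $1+\epsilon$ of optimal from every state, in time independent of $\gamma$. The policy itself depends on $\gamma$.

As far as running time is concerned, independence from $\gamma$ is available for all deterministic MDPs, even for exact solutions [2]. We ask how much of the guarantee in [1] can survive if the *policy* must also be independent of $\gamma$.

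In this paper we answer the question up to constant factors. The *ratio* of a policy is the worst quotient of its cost by the optimal cost, over all start states and discount factors. In the deterministic, fully connected model, the best ratios that can be guaranteed on $n$ states are as follows.

| Policies | Space | Ratio | Result |
|---|---|---|---|
| deterministic, fixed finite memory | four points on a line | unbounded | Proposition 1 |
| randomized, stationary | the line | $O(1)$ | Theorem 3 |
| randomized, stationary | Euclidean, any dimension $\ge2$ | $\Theta(\log n)$ | Theorems 1, 2 |
| randomized, one bit of memory | any metric | $O(1)$ | Theorem 4 |

No class of policies can guarantee a ratio arbitrarily close to 1 (Proposition 1).

The main result is the planar lower bound. Its states lie along a Koch curve. Different discount factors ask the agent to advance by different amounts along the curve, and each amount is achieved efficiently only by steps of a matching length. A stationary policy does not know where it started, so it must divide its travel among all these lengths. The instance uses exponentially large distance ratios and horizons. Our upper bound shows that if either is polynomial in $n$, the Euclidean ratio drops to $O(\log\log n)$.

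The difficulty in the upper bound is that a step toward a near target may lead away from a far one. We show that in Euclidean space these interactions are controlled by a Gram matrix, and the minimax theorem then gives a distribution of steps that serves all targets together.

## 2 Metric MDPs and the Ratio of a Policy

An instance is a finite metric space $(S,d)$ with $n\ge2$ states. At each step the agent moves to a different state and pays the distance. (If it could stay in place, every optimal value would be zero.) The *spread* $\Delta$ is the largest distance divided by the smallest nonzero one.

We index discount factors by the horizon $H=1/(1-\gamma)\in[1,\infty)$ and write
$$V^\pi_H(s)=E\sum_{t\ge0}\gamma^t d(s_t,s_{t+1})\quad(s_0=s),\qquad V^*_H(s)=\min_\pi V^\pi_H(s).$$
For $T\in[2,\infty]$, define
$$\operatorname{ratio}_T(\pi)=\sup_{s\in S,\ H\le T}\frac{V^\pi_H(s)}{V^*_H(s)} .$$

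A policy with $M$ *memory states* draws its next state and next memory from a distribution determined by its current state and memory. Its memory is initially 0, whatever the start state. It is *stationary* if $M=1$. A policy may depend on the whole instance and on $T$, but not on $H$. Logarithms are to base 2, and constants have not been optimized.

This section estimates the optimal value and treats a small example. Section 3 proves the lower bound, and sections 4 and 5 construct policies.

### 2.1 The Optimal Value

Let $r(s)=\min_{s'\ne s}d(s,s')$. This is the cost per step of going back and forth between $s$ and a nearest neighbor. Put
$$U_H(s)=\min_{t\in S}\,\big(d(s,t)+H\,r(t)\big).$$

**Lemma 1.** *For all $s$ and $H$, $\ \frac12U_H(s)\le V^*_H(s)\le U_H(s)$.*

*Proof.* For the upper bound, go to the minimizing state $t$ if $t\ne s$, and then alternate between $t$ and a nearest neighbor.

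For the lower bound, let $s'\ne s$. Then $U_H(s)\le Hr(s)\le Hd(s,s')$, and also $U_H(s)\le d(s,s')+U_H(s')$. Averaging these with weights $1-\gamma$ and $\gamma$ gives
$$U_H(s)\le 2d(s,s')+\gamma U_H(s').$$
Iterate this inequality along any trajectory. □

### 2.2 Four States on a Line

The usual rent-or-buy argument [3] shows that we must allow randomization and give up on ratio $1+\epsilon$.

**Proposition 1.** *Let $S=\{0,a,a^2,a^2+1\}\subset\mathbb R$ with $a\ge8$.*

*(a) Every deterministic policy with $M$ memory states has $\operatorname{ratio}_\infty\ge(a-1)/(8M)$.*

*(b) Every policy, with arbitrary randomization and memory, has $\operatorname{ratio}_\infty\ge17/16-o(1)$ as $a\to\infty$.*

*Proof.* Start at 0, where $V^*_H(0)\le\min(Ha,\,a^2+H)$. Let $\tau$ be the number of steps before the one that first leaves $\{0,a\}$. Each of these costs $a$, and the leaving step costs at least $a^2-a$.

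(a) If $\tau=\infty$, letting $H\to\infty$ gives ratio at least $a$. Otherwise no pair of state and memory repeats before leaving, so $\tau<2M$. For $H=4M$ we have $\gamma^\tau\ge\frac12$. The policy then pays at least $(a^2-a)/2$, against an optimum of at most $4Ma$.

(b) If $\Pr[\tau\le a/8]\ge\frac12$, take $H=a/8$. The policy pays at least $(\frac1{2e}-o(1))a^2$, so its ratio is at least $4/e-o(1)$.

Otherwise take $H=a^{3/2}$, for which the optimum is at most $(1+o(1))a^2$. The first $2a$ steps have discount $1-o(1)$. They always cost at least $a^2-a$ in total, and at least $\frac98a^2-a$ when $\tau>a/8$. Their expected cost is therefore at least $\frac{17}{16}a^2-a$. □

## 3 The Lower Bound

### 3.1 The Instance

Let $\beta=\log3/\log4$. We use the classical fact that the Koch curve is a bi-Lipschitz image of the unit interval with metric $|x-y|^\beta$ (see [4]). That is, there are a map $\varphi:[0,1]\to\mathbb R^2$ and constants $0<c_1\le c_2$ such that
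$$c_1|x-y|^\beta\le\|\varphi(x)-\varphi(y)\|\le c_2|x-y|^\beta\qquad\text{for all }x,y\in[0,1].$$

Fix an integer $p\ge1$ and set
$$N=4^p,\qquad C=2c_2/c_1\ge2,\qquad \rho=\frac1{4Cp\,3^p}.$$
The points $z_i=(2N^\beta/c_1)\,\varphi(i/N)$, for $0\le i\le N$, satisfy
$$2|i-j|^\beta\le\|z_i-z_j\|\le C|i-j|^\beta .$$
The instance has two states of each *index* $i$, namely $z_i$ and $z_i+(\rho^{i+1},0)$. Since $\rho<\frac12$, it has two properties:

- A step from index $i$ to index $j$ costs at least $|i-j|^\beta$.
- Both states of index $i$ have $r=\rho^{i+1}$.

Set $T=\rho^{-(N+1)}$. Then $n=2(4^p+1)$, and both $\log\Delta$ and $\log T$ are $O(p4^p)$.

### 3.2 Removing the Discount

Fix a stationary policy $\pi$, possibly randomized, and let $K=\operatorname{ratio}_T(\pi)$. We make no assumption about its moves. In particular, it may decrease the index.

**Lemma 2.** *Suppose $K\le p$, and let $0\le i<j\le N$. From either state of index $i$, the policy almost surely reaches index at least $j$, at expected undiscounted cost at most $4CK(j-i)^\beta$.*

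*Proof.* Fix $j$ and take $H=\rho^{-(j+1)}\le T$. Let $\theta$ be the first time the index is at least $j$. For a start state $u$ of index $i<j$, define
$$W(u)=E\sum_{t<\theta}d(s_t,s_{t+1}),\qquad \widetilde W(u)=E\sum_{t<\theta}\gamma^td(s_t,s_{t+1}).$$
Lemma 1 gives $V^*_H(u)\le d(u,z_j)+1\le2C(j-i)^\beta$. Since $N^\beta=3^p$,
$$\widetilde W(u)\le V^\pi_H(u)\le2CK(j-i)^\beta\le\frac1{2\rho}.\tag{1}$$

Let $\kappa\ge1$ be an independent random time with $\Pr[\kappa>t]=\gamma^t$. Then $\widetilde W(u)$ is the expected undiscounted cost of the first $\min(\theta,\kappa)$ steps. Each step taken at a time $t<\theta$ costs at least $\rho^j=1/(\rho H)$. Hence
$$\Pr[\kappa\le\theta]=\frac1H\,E\sum_{t<\theta}\gamma^t\le\rho\,\widetilde W(u)\le\frac12 .$$
So index at least $j$ is reachable from every state. The chain is finite, so $E\theta<\infty$, and $W_{\max}=\max_uW(u)$ is finite.

Restarting the chain at time $\kappa$ gives
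$$W(u)\le\widetilde W(u)+\Pr[\kappa\le\theta]\,W_{\max}\le\widetilde W(u)\,(1+\rho W_{\max}).$$
At a maximizing $u$, this and (1) give $W_{\max}\le\frac1{2\rho}+\frac12W_{\max}$, that is, $\rho W_{\max}\le1$. Thus $W(u)\le2\widetilde W(u)$ for every $u$, and (1) finishes the proof. □

### 3.3 Counting Scales

Because $\pi$ is stationary, Lemma 2 applies afresh at every moment of a trajectory. We apply it to one trajectory at $p+1$ different scales.

**Theorem 1.** *On the planar instance above, every randomized stationary policy $\pi$ has*
$$\operatorname{ratio}_T(\pi)\ge\frac{p+1}{44C}=\Omega(\log n).$$

*Proof.* We may assume $K\le p$. Run $\pi$ from $z_0$ until it reaches index $N$, and let $\Lambda$ be the undiscounted cost. By Lemma 2, $0<E\Lambda<\infty$. Let $\ell_t$ be the absolute change of index at step $t$, so that $\sum_t\ell_t^\beta\le\Lambda$.

Fix $a\in\{0,\dots,p\}$ and cut the trajectory into consecutive epochs. An epoch that begins at index $i<N$ ends when the index is first at least $\min(i+4^a,N)$. Let $Z_a$ be the number of epochs. By Lemma 2, each epoch has expected cost at most $4CK\,3^a$, conditional on the history before it. Therefore
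$$E\Lambda\le4CK\,3^a\,EZ_a.\tag{2}$$

Let $Y_a=\sum_t\min(\ell_t/4^a,1)$. Every epoch except possibly the last advances the index by at least $4^a$, and so contributes at least 1 to $Y_a$. Also $Y_a\ge1$, because $\sum_t\ell_t\ge N\ge4^a$. It follows that $Z_a\le Y_a+1\le2Y_a$.

For every $\ell\ge0$,
$$\sum_{a\ge0}3^a\min(\ell/4^a,1)\le\tfrac32\ell^\beta+4\ell^\beta.\tag{3}$$
Indeed, every term is at most $\ell^\beta$. The terms with $4^a\le\ell$ form a geometric progression of ratio 3, and the others form one of ratio $3/4$.

Summing (2) over $a$ and using (3), we obtain
$$(p+1)\,E\Lambda\le8CK\sum_{a=0}^p3^a\,EY_a\le44CK\,E\sum_t\ell_t^\beta\le44CK\,E\Lambda .$$
Divide by $E\Lambda$. □

## 4 A Matching Stationary Policy

By Lemma 1, a good policy has to reach states with small $r$ without traveling much farther than necessary. We first reduce the problem to this routing task, in an arbitrary metric space.

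### 4.1 Pairs and Descent Rules

An agent can wait only by moving, and moving may make it forget where it was waiting. We avoid this by letting it wait in disjoint pairs of states.

**Lemma 3.** *There is a family of disjoint pairs $\{u,u'\}\subseteq S$, each with a designated* head *$u$, such that:*

*(i) $d(u,u')=r(u)\le2r(u')$ for every pair;*

*(ii) every state $s$ has a head $h(s)$ with $d(s,h(s))\le3r(s)$ and $r(h(s))\le r(s)$.*

*Proof.* Scan the states in nondecreasing order of $r$. If a member of an existing pair is within distance $2r(s)$ of the current state $s$, let $h(s)$ be the head of that pair. Otherwise pair $s$ with a nearest neighbor $s'$, which is still unpaired, and make $s=h(s)$ the head. Property (ii) holds in both cases.

Suppose a new pair had $r(s')<r(s)/2$. Then $s'$ was scanned earlier, and from then on some paired state lay within $2r(s')<r(s)$ of $s'$. That state is within $2r(s)$ of $s$, so the new pair would not have been created. This proves (i). □

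Let $X$ be the set of heads. Group them by the value of $\lfloor\log r(u)\rfloor$, and number the nonempty groups $1,\dots,g$ in increasing order of that value. The number of the group containing $u$ is its *level*, $\operatorname{lev}(u)$. We have $g\le\min(n,\log\Delta+2)$. For integers $w\ge0$,
$$\operatorname{lev}(v)\le\operatorname{lev}(u)-w\quad\Longrightarrow\quad r(v)\le2^{1-w}r(u).\tag{4}$$
Let $A_j$ be the set of heads of level at most $j$.

A *descent rule* moves from each head of level greater than 1 to a head of strictly lower level. Like a policy, it may use randomization and memory. It has *$w$-stretch* $K$ if the following holds whenever $1\le j<\operatorname{lev}(u)\le j+w$: started at $u$ with memory 0, it travels expected distance at most $K\,d(u,A_j)$ to reach $A_j$.

**Lemma 4.** *Let $w\ge\min(g,\log T)$ be an integer and let $K\ge1$. A descent rule with $M$ memory states and $w$-stretch $K$ yields a randomized policy with $M$ memory states and $\operatorname{ratio}_T\le46K$.*

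*Proof.* The policy acts as follows.

1. At an unpaired state $s$, move to $h(s)$.
2. In a pair whose head has level 1, move to the other member.
3. In any other pair, with head $u$, let $D\ge r(u)$ be the expected length of the rule's move from $u$ with the current memory. With probability $r(u)/D$, draw that move, go to its destination and update the memory. Otherwise move to the other member.

The memory changes only when the rule is invoked. In a pair with head $u$, each step has expected cost at most $2r(u)$. In case 3 the expected number of steps, including the departing one, is $D/r(u)$, so their expected total cost is at most $2D$. Thus the policy simulates the rule at no more than twice its expected length.

Fix $s$ and $H\le T$. Write $U=U_H(s)=d(s,t)+Hr(t)$, and note that $r(s)\le U$. By Lemma 3, the first pair occupied is reached at cost at most $3r(s)$, and its head $u$ satisfies $d(s,u)\le3r(s)$ and $r(u)\le2r(s)$. Set
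$$j=\max\big(\operatorname{lev}(h(t)),\ \operatorname{lev}(u)-w\big).$$
Since $h(t)\in A_j$,
$$d(u,A_j)\le3r(s)+d(s,t)+3r(t)\le6U .$$
The expected undiscounted cost of reaching a pair with head in $A_j$ is therefore at most $3U+12KU$.

Next, every $v\in A_j$ has $Hr(v)\le4U$. If $j=\operatorname{lev}(h(t))$, this holds because (4) gives $r(v)\le2r(t)$. Otherwise $j=\operatorname{lev}(u)-w\ge1$, so $w<g$ and hence $2^w\ge T\ge H$. Now (4) gives $r(v)\le2r(u)/H\le4U/H$.

Levels never increase, so all later steps together have expected discounted cost at most $8U$. By Lemma 1,
$$V^\pi_H(s)\le(11+12K)\,U\le46K\,V^*_H(s).\qquad\square$$

### 4.2 Euclidean Spaces

Suppose that $X$ lies in a Euclidean space. The next two lemmas hold for any assignment of levels to $X$. Fix an integer $w\ge1$, and put $\eta=1/(2w)$ and $L=\lceil\log2w\rceil$.

**Lemma 5.** *For each head $u$ of level greater than 1, there is a random head $v$ of lower level such that, for all $1\le j<\operatorname{lev}(u)$,*
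$$(1+\eta)\,d(u,A_j)-E\,d(v,A_j)\ \ge\ \frac{E\,d(u,v)}{64L}.\tag{5}$$

*Proof.* Put the origin at $u$, and let $i,j$ range over the levels below that of $u$. Let $v_j$ be a point of $A_j$ nearest to $u$, and write $x_j=\|v_j\|>0$ and $e_j=v_j/x_j$. Define
$$F_{ij}=\frac{x_j-d(v_i,A_j)}{x_i},\qquad G_{ij}=F_{ij}+\eta\,\frac{x_j}{x_i}.$$
Here $F_{ij}$ is the progress toward $A_j$ per unit length of the move to $v_i$.

Let $j<i$. Then $x_i\le x_j$ and $v_j\in A_i$, so $F_{ji}=x_i/x_j$. Moreover,
$$d(v_i,A_j)\le\|v_i-v_j\|\le\frac{\|v_i-v_j\|^2+x_j^2}{2x_j}=x_j-x_i\langle e_i,e_j\rangle+\frac{x_i^2}{2x_j},$$
so $F_{ij}\ge\langle e_i,e_j\rangle-x_i/(2x_j)$. With $y_i=\log x_i$, it follows that
$$F_{ij}+F_{ji}\ge\langle e_i,e_j\rangle+\tfrac12\,2^{-|y_i-y_j|}.$$
This also holds for $i=j$, as $F_{ii}=1$. The Gram matrix of the $e_i$ is positive semidefinite, so every probability vector $\lambda$ satisfies
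$$\sum_{i,j}\lambda_i\lambda_jG_{ij}\ \ge\ \sum_{i,j}\lambda_i\lambda_j\Big(\tfrac14\,2^{-|y_i-y_j|}+\eta\,2^{y_j-y_i}\Big).\tag{6}$$

We claim that the right side is at least $1/(64L)$. Let $y$ be a median of the $y_i$ under $\lambda$.

- Suppose $[y-L,y+L]$ has mass at least $\frac12$. Partition it into $2L$ unit intervals. By Cauchy–Schwarz, the pairs $(i,j)$ that fall in a common interval have mass at least $1/(8L)$. For each of them, the first term in (6) is at least $\frac18$.
- Otherwise, mass at least $\frac14$ lies on one side of this interval. Since $y$ is a median, the pairs with $y_j-y_i\ge L$ have mass at least $\frac18$. For each of them, the second term is at least $\eta2^L\ge1$.

This proves the claim. In particular, for every $\lambda$ some $i$ has $\sum_jG_{ij}\lambda_j\ge1/(64L)$. By the minimax theorem there is a probability vector $\mu$ with
$$\sum_i\mu_iG_{ij}\ge\frac1{64L}\qquad\text{for all }j.$$
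Let $D=(\sum_i\mu_i/x_i)^{-1}$, and choose $v=v_i$ with probability $D\mu_i/x_i$. Then $E\,d(u,v)=D$, and the left side of (5) equals $D\sum_i\mu_iG_{ij}$. □

The slack $\eta$ in (5) is paid for by the loss of a level at every move.

**Lemma 6.** *The memoryless descent rule given by Lemma 5 has $w$-stretch $128L$.*

*Proof.* Fix $j$. On heads of level at most $j+w$, define
$$\Phi(u)=\Big(1+\frac{\operatorname{lev}(u)-j}{w}\Big)\,d(u,A_j).$$
This vanishes on $A_j$ and lies between 0 and $2d(u,A_j)$.

Consider a move from $u\notin A_j$ to $v$, and let $\alpha=1+(\operatorname{lev}(u)-j-1)/w\in[1,2]$. Then $\Phi(v)\le\alpha\,d(v,A_j)$, while
$$\Phi(u)=(\alpha+1/w)\,d(u,A_j)\ge\alpha(1+\eta)\,d(u,A_j).$$
By (5), $\Phi(u)-E\Phi(v)\ge E\,d(u,v)/(64L)$. Sum this over the at most $w$ moves needed to reach $A_j$. □

**Theorem 2.** *Let $m=\min\{n,\log\Delta,\log T\}$. Every Euclidean instance has a randomized stationary policy with*
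$$\operatorname{ratio}_T=O(\log(m+2)),$$
*where the constant does not depend on the dimension. Every metric instance has one with $\operatorname{ratio}_T=O(\log n\cdot\log(m+2))$.*

*Proof.* Apply Lemmas 4 and 6 with $w=\min(g,\lceil\log T\rceil)\le m+2$.

For a general metric, Bourgain's theorem [5] gives a map $f$ from $X$ into a Euclidean space with $d(u,v)\le\|f(u)-f(v)\|\le O(\log n)\,d(u,v)$. Keep the original levels and apply Lemma 6 to $f(X)$. Measured in $d$, the resulting rule has $w$-stretch $O(L\log n)$. Now apply Lemma 4. □

The Euclidean bound is tight in all three parameters. Given upper limits on $n$, $\Delta$ and $T$ for which $m$ is large, take $p=\lfloor\frac13\log m\rfloor$ in Theorem 1. Then $p4^p=o(m)$, so the planar instance respects the limits, and it forces ratio $\Omega(\log m)$.

### 4.3 The Line

The lower bound needs two dimensions. On the line, the position of the agent records enough about its past.

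**Theorem 3.** *Every instance on the line has a randomized stationary policy with $\operatorname{ratio}_\infty=O(1)$.*

*Proof.* For a head $u$, let $I(u)$ be the largest open interval that contains $u$ and no head of lower level. If $\operatorname{lev}(u)>1$, let $a\le b$ be the distances from $u$ to the ends of $I(u)$. Here $a$ is finite and $b$ may be infinite. Put $q=\min(1,2a/b)$. The descent rule is:

- With probability $q$, make a *far move*, to a head of lowest level in $[u-4b,u+4b]$.
- Otherwise make a *near move*, to an end of $I(u)$ at distance $a$.

The expected length of a move is at most $9a$. Either move leads to a head $v$ with $I(v)\supseteq I(u)$, and after a far move $|I(v)|\ge8b$.

Start at $u_0\notin A_j$ and let $D=d(u_0,A_j)$. At any visited head $u\notin A_j$ we have $u_0\in I(u)$, so $x=d(u,A_j)$ satisfies $a\le x\le D+b$. Define
$$\Phi(u)=d(u,A_j)+2\max(0,\,3D-|I(u)|).$$
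The second term never increases. We check that $\Phi$ falls by at least $a$ in expectation.

- If $x<b$, a nearest point of $A_j$ lies on the side of the near end. A near move lowers $x$ by $a$, and a far move lowers it to 0.
- If $b\le x\le4b$, a far move reaches $A_j$. The expected change of $x$ is at most $(1-q)a-qx\le-a$.
- If $x>4b$, then $b<D/3$. A far move raises $|I|$ from at most $2b$ to at least $8b$, and $8b<3D$. So the second term falls by at least $12qb\ge12a$ in expectation, while $x$ rises by at most $9a$ in expectation.

Since $\Phi\ge0$ and $\Phi(u_0)\le7D$, the rule has $g$-stretch 63. Apply Lemma 4. □

## 5 One Bit of Memory

An agent with memory can keep a search radius, move to the best head within it, and multiply the radius by a constant. Storing the radius directly requires an unbounded number of memory states. We encode it instead in the choice of destination. Each head represents two radii, and one bit says which is meant.

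**Theorem 4.** *Every finite metric instance has a randomized policy with two memory states and $\operatorname{ratio}_\infty=O(1)$.*

*Proof.* We build a deterministic descent rule with two memory states and constant $g$-stretch.

*Nets.* Define sets $X_i\subseteq X$ for $i\in\mathbb Z$. If $2^i$ is at most the smallest nonzero distance in $S$, let $X_i=X$. Otherwise scan $X_{i-1}$ in nondecreasing order of level, and keep a head in $X_i$ unless a head already kept is at distance less than $2^i$.

Distinct members of $X_i$ are at least $2^i$ apart. Summing a geometric series shows that every head has a member of $X_i$, of no greater level, within distance $2^{i+1}$.

*Radii.* Let $\delta(u)$ be the distance from $u$ to the nearest head of lower level, with $\delta=\infty$ on level 1. If $\operatorname{lev}(u)>1$, there is a largest $i$ with $u\in X_i$, which we call $\operatorname{top}(u)$. Define
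$$R(u,0)=32\,\delta(u),\qquad R(u,1)=32\max\big(\delta(u),2^{\operatorname{top}(u)}\big).$$

We claim that for every head $y$ and integer $i$ there are a head $v$ and a bit $b$ such that $\operatorname{lev}(v)\le\operatorname{lev}(y)$, $d(y,v)\le5\cdot2^i$, and either $\operatorname{lev}(v)=1$ or
$$32\cdot2^i\le R(v,b)\le32\max(\delta(v),2^{i+1}).\tag{7}$$

To see this, choose $v_1\in X_i$ within $2^{i+1}$ of $y$ and of no greater level. If $\delta(v_1)\ge2^i$, take $(v_1,0)$. Otherwise a head of lower level lies at distance less than $2^i$ from $v_1$. Hence some $v_2\in X_i$ has lower level than $v_1$ and $d(v_1,v_2)<3\cdot2^i$. These two heads cannot both belong to $X_{i+2}$. Take one that does not, with bit 1. This proves the claim.

*The rule.* Let $R$ be the radius of the current head and bit.

1. Let $y$ be a head of lowest level within distance $R$.
2. Let $i$ satisfy $R\le2^i<2R$.
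3. Move to the head $v$, and adopt the bit $b$, that the claim gives for $y$ and $i$.

The level strictly decreases, because $R$ exceeds the value of $\delta$ at the current head. The move has length at most $11R$. If $\operatorname{lev}(v)>1$, then by (7) the new radius lies between $32R$ and $32\max(\delta(v),4R)$.

*Stretch.* Start at $u_0\notin A_j$ with bit 0, and let $D=d(u_0,A_j)$. Let $u_0,\dots,u_k$ be the heads visited up to the first one in $A_j$, and let $R_0,\dots,R_{k-1}$ be the radii used.

The radii grow by a factor of at least 32, so the first $t\ge1$ moves have total length at most $12R_{t-1}$. Consequently $d(u_t,A_j)\le D+\frac38R_t$ for all $t<k$. If $R_t\ge2D$, this is at most $R_t$, and the next move enters $A_j$.

If $k=1$, then $R_0\le32D$. If $k\ge2$, then $R_{k-2}<2D$, so
$$\delta(u_{k-1})\le d(u_{k-1},A_j)\le D+12R_{k-2}\le25D .$$
In both cases $R_{k-1}\le800D$, so the total length is at most $9600D$. Apply Lemma 4. □

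From a fixed start state, this policy visits a fixed sequence of pairs, each with a single value of the bit. It can therefore be made stationary for that start state. The loss in Theorem 1 arises only when one stationary policy must serve all start states, as [1] requires, together with all discount factors.

## 6 Related Work

The model and the requirement of a multiplicative guarantee at every state come from [1]. Our lower bounds concern a stronger demand than the one made there, and say nothing against approximation for a known discount factor. Blackwell [6] showed that in a finite MDP one deterministic stationary policy is optimal for all $\gamma$ sufficiently close to 1. Proposition 1 shows that such a policy can be arbitrarily poor for other values of $\gamma$, even on the line.

The closest earlier problem is multislope ski rental. By Lemma 1, a state acts as an option with rent $r$, and distances act as switching costs. For general switching costs, Bejerano, Cidon and Naor [7] gave a deterministic 4-competitive strategy, and Lotker, Patt-Shamir and Rawitz [8] gave a randomized $e$-competitive one. These strategies are built for a given start and keep track of elapsed time. Theorem 4 uses the same doubling principle, together with standard nested nets (see [9]). What it adds is that one bit suffices for all starts at once. We know of no earlier bounds for stationary policies that serve all starts and all horizons in this model.

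Raghavan and Snir [10] studied the exchange of memory for randomization in online algorithms. Replacing a counter by a coin, as in Lemma 4, and weighting moves inversely to their lengths, as in Lemma 5, are ideas from that work.

The principle that a memoryless searcher must divide its effort among scales also has precedents. Dietzfelbinger, Rowe, Wegener and Woelfel [11] used it to prove a tight $\Theta(\log^2n)$ bound for blind search on the integers, and inequality (3) plays the role of their sum over scales. Guinard and Korman [12] studied Lévy walks that find targets of every size. In both settings the searcher uses the same step distribution everywhere. In Theorem 1 the policy knows the instance and may use a different distribution at every state.

## 7 Conclusions

In deterministic, fully connected Euclidean MDPs of dimension at least two, making a randomized stationary policy independent of the discount factor costs a factor $\Theta(\log n)$ in the worst case. The cost is constant on the line, and constant in every metric once the policy has one bit of memory. For stationary policies in general metrics, our bounds leave the worst-case ratio between $\Omega(\log n)$ and $O(\log^2n)$.
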